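# LINEAR SEMIDEFINITE PROGRAMMING PROBLEMS: TREE-DEPTH AND THE NUMBER OF LEVELS IN STRONG DUAL FORMULATIONS

Claude

*Autonomous unpublished manuscript*

A feasible linear semidefinite programming (SDP) problem with a finite optimal value has an explicit strong dual with at most min{n, p} levels, where n is the number of variables and p is the order of the matrices. We show that the number of levels is also bounded by a function of the sparsity structure that does not involve n or p. If the sparsity graph of the data has tree-depth d, then 2(d − 1)! − 1 levels suffice. For every d ≥ 3, some problems of tree-depth at most d need (d − 1)!/2 levels. If the interaction graph of the variables has tree-depth δ, then 2^δ − 1 levels suffice for diagonal blocks of any order, and this bound is attained. The data are arbitrary real numbers. Neither a constraint qualification nor attainment of the primal optimum is assumed.

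**Keywords:** linear semidefinite programming; strong duality; immobile indices; regularisation; singularity degree; tree-depth.

## Introduction

This paper deals with linear SDP problems that may violate the Slater condition. For such problems the Lagrangian dual can have a duality gap or fail to attain its value.

Ramana [1] removed both defects by adding several levels of semidefinite constraints to the dual. The levels encode the steps of the facial reduction of Borwein and Wolkowicz [2]; see [3–5]. Kostyukova and Tchemisova obtained a dual of this kind from the immobile indices of the constraints. They proved that at most min{n, p} levels are needed when the primal problem has an optimal solution [6, theorem 2].

The number of levels determines the size of the dual. It is closely tied to the singularity degree, which governs Sturm's error bounds [7]. The general estimates known to us grow with the size of the problem. One may replace p by p − 1 [5; 7], and for diagonal blocks of orders $p_i$ the singularity degree is at most $1+\sum_i(p_i-1)$ [8]. More precise results concern particular families, such as relaxations of binary programs [9].

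The closest work is that of Tanigawa [10] on matrix completion problems. He showed that their singularity degree is at most one for chordal graphs, but is unbounded already for graphs of tree-width three.

Here we treat arbitrary linear SDP problems and use another graph parameter, the tree-depth [11]. This choice is suggested by its role in block-structured integer programming [12]. The aims of the paper are:

1) to bound the number of regularisation steps in terms of tree-depth;

2) to obtain, for feasible problems with a finite value, strong duals with that number of levels;

3) to show that one of the bounds is exact and the other is within a factor of four of the best possible.

For dense data the new bounds give nothing beyond min{n, p}. For multistage stochastic problems they are independent of the number of scenarios.

## Linear semidefinite programming problem and its sparsity structure

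Let $\mathcal S^p$ be the space of real symmetric matrices of order p, and let $\mathcal S^p_+$ be the cone of positive semidefinite ones. For square matrices put $A\bullet B=\operatorname{trace}(AB)$. Unit coordinate vectors are denoted by $e_a$. We study the problem

$$\min_x\ c^\top x,\quad\text{s. t. }\ \mathcal A(x):=A_0+\sum_{j=1}^n x_jA_j\in\mathcal S^p_+, \tag{1}$$

where $A_j\in\mathcal S^p$ and $c\in\mathbb R^n$. Its feasible set is X and its optimal value is val. Unless stated otherwise, $X\ne\varnothing$. As in [6], a vector t is an *immobile index* if $t^\top\mathcal A(x)t=0$ for all $x\in X$.

**Two graphs.** The vertices of the *sparsity graph* are the n variables and the p rows. Rows $a\ne b$ are adjacent if $(A_j)_{ab}\neq0$ for some $j\in\{0,\dots,n\}$. A variable j is adjacent to a row a if row a of $A_j$ is non-zero. There are no other edges.

The connected components of the subgraph on the rows are the *blocks*. The *interaction graph* has the variables as its vertices, two of them being adjacent when they occur in a common block.

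**Elimination forests.** In a rooted forest T, write $u\preceq v$ if u lies on the path from v to its root. If also $u\ne v$, we say that u is *above* v. Two vertices are *comparable* if $u\preceq v$ or $v\preceq u$. Put $T_v=\{u: v\preceq u\}$. Roots have depth 1, and the depth of T is the largest depth of a vertex.

An *elimination forest* of a graph is a rooted forest on its vertices in which the ends of every edge are comparable. The *tree-depth* of the graph is the least depth of such a forest.

Fix an elimination forest T of the sparsity graph. A *position* is a pair $\sigma=(a,b)$ of rows of the same block with $b\preceq a$. We say that σ is *attached* to a. The data have the following property, which is all that we use about their sparsity.

**(P)** Up to symmetry, all non-zero entries of $A_0,\dots,A_n$ are at positions. If $j\ge1$ and $A_j$ is non-zero at a position attached to a, then j is comparable with a.

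For a row a, let h(a) be the number of positions attached to it. For a variable j, put h(j) = 1. Call a vertex v *essential* if $T_v$ contains a variable. All variables are essential, and so is every vertex above an essential one.

A *route* is a sequence of essential vertices in which consecutive terms are comparable and each vertex v occurs at most h(v) times. Denote by $\ell(T)$ the largest number of terms in a route.

**Lemma 1.** *Let the vertices of a rooted forest have integer weights $w(v)\ge0$, and let Π be the maximum over v of $\prod_{u\preceq v}(w(u)+1)$. If consecutive terms of a sequence are comparable and each vertex v occurs at most w(v) times, then the sequence has at most Π − 1 terms.*

P r o o f. We use induction on the depth. The sequence lies in one tree, whose root has some weight w. Deleting the occurrences of the root leaves at most w + 1 pieces, each contained in the subtree of one child. Each piece has at most $\Pi/(w+1)-1$ terms. The total is at most $w+\Pi-(w+1)=\Pi-1$. □

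Contracting an edge of the forest preserves comparability. Hence, before applying lemma 1, we may merge a path of successive descendants into one vertex and add their weights.

## A regularisation procedure and the number of its steps

We use facial reduction with certificates of maximal rank [2; 4], written in terms of immobile indices. The procedure is known; what is new is the estimate of its length.

*Step #0.* Set $U_0=0$, $S_0=\{0\}$ and $H_0=\mathbb R^n$.

*Step #m, m ≥ 1.* Choose a matrix $U_m$ of maximal rank in the cone

$$K_m=\{U\in\mathcal S^p_+:\ U\bullet\mathcal A(x)=0\ \ \forall x\in H_{m-1}\},$$

and set

$$S_m=\operatorname{range}U_m,\qquad H_m=\{x:\ \mathcal A(x)t=0\ \ \forall t\in S_m\}.$$

If $H_m\ne H_{m-1}$, pass to step #(m + 1).

*Final step.* If $H_m=H_{m-1}$, set $k_*=m-1$.

The range of a sum of positive semidefinite matrices is the sum of their ranges. Therefore

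$$\operatorname{range}U\subset S_m\quad\text{for all }U\in K_m. \tag{2}$$

By induction, $S_{m-1}\subset S_m$ and $X\subset H_m\subset H_{m-1}$. In particular, $S_m$ consists of immobile indices. For $m\le k_*$, step #m lowers $\dim H_m$ and raises $\dim S_m$. Thus $k_*\le\min\{n,p\}$.

We first choose convenient coordinates. The ingredients are the classical completion of matrices with a chordal pattern [13] and the triangular congruences that preserve a forest pattern [14].

**Lemma 2.** *There is a congruence of the data that preserves (P) and the sets $H_m$, and after which*

$$S_m=\operatorname{span}\{e_a: a\in R_m\},\qquad m=0,\dots,k_*,$$

*for some sets of rows $\varnothing=R_0\subset R_1\subset\dots\subset R_{k_*}$.*

P r o o f. Let up(a) be the set of rows above a in the same block. Fix $m\ge1$ and write $(U_m)_{ab}=g_a^\top g_b$. Decompose

$$g_a=\sum_{b\in \mathrm{up}(a)}\alpha_{ab}g_b+r_a,\qquad r_a^\top g_b=0\ \text{ for } b\in\mathrm{up}(a).$$

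Moving down from the roots, define

$$g'_a=\sum_{b\in\mathrm{up}(a)}\alpha_{ab}g'_b+\|r_a\|e_a .$$

Any two rows of up(a) form a position, and $e_a$ is orthogonal to $g'_b$ for $b\in\mathrm{up}(a)$. By induction, the Gram matrix U′ of the vectors $g'_a$ agrees with $U_m$ at all positions. So $U'\in K_m$, and (2) gives $\ker U_m\subset\ker U'$.

In the basis $e_a-\sum_b\alpha_{ab}e_b$, the form U′ is diagonal with entries $\|r_a\|^2$. The basis vectors with $r_a=0$ therefore span ker U′. They also lie in $\ker U_m$, so the two kernels coincide.

Put $R_m=\{a:r_a\ne0\}$. Then $\dim\ker U_m=p-|R_m|$. Moreover, $a\notin R_m$ exactly when $\ker U_m$ meets the set

$$e_a+\operatorname{span}\{e_b:b\in\mathrm{up}(a)\}. \tag{3}$$

Since the kernels decrease with m, the sets $R_m$ increase.

For each a, take the largest $m\le k_*$ with $a\notin R_m$, and choose $z_a\in\ker U_m$ in the set (3). The matrix Z with columns $z_a$ is unitriangular in a suitable order of the rows. For every m, the vectors $z_a$, $a\notin R_m$, form a basis of $\ker U_m$.

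Replace $A_j$ by $Z^{-1}A_jZ^{-\top}$ and $U_m$ by $Z^\top U_mZ$. This gives a run of the procedure with the same sets $H_m$ and with the required subspaces $S_m$.

Like $Ze_a$, the vector $Z^{-1}e_a$ lies in (3). Hence an entry at a position attached to a contributes only to entries whose two rows belong to $\mathrm{up}(a)\cup\{a\}$. These rows are comparable with each other and with every vertex comparable with a. Thus (P) is preserved. □

For the rest of this section we use these coordinates and consider only steps $m\le k_*$. The matrix $U_m$ vanishes outside $R_m\times R_m$ and is positive definite on $R_m$. Put $N_m=R_m\setminus R_{m-1}$.

A position is *m-active* if at least one of its rows belongs to $R_m$. Let $f_\sigma\in\mathbb R^n$ be the gradient of the entry of $\mathcal A(x)$ at σ. The set $H_m$ is defined by the vanishing of the entries at the m-active positions. Its normal space is therefore

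$$F_m=\operatorname{span}\{f_\sigma:\ \sigma\text{ is } m\text{-active}\}.$$

For a vertex v, let $E_v(m)$ be the set of m-active positions attached to rows in $T_v$, and put

$$M_v(m)=\operatorname{span}\{f_\sigma:\sigma\in E_v(m)\}.$$

Let $\pi_v$ be the projection of $\mathbb R^n$ that sets the variables outside $T_v$ to zero. Property (P) has two consequences.

**(P1)** Every vector in $M_v(m)$ is supported on variables comparable with v.

**(P2)** If σ is attached to a row that is not comparable with v, then $\pi_vf_\sigma=0$.

A *(v, m)-relation* is a vector $y=(y_\sigma)$ that vanishes outside $E_v(m)$ and satisfies $\pi_v\sum_\sigma y_\sigma f_\sigma=0$. Define spaces $Y_v(m)$ as follows:

- for a row v, $Y_v(m)$ consists of the restrictions of all (v, m)-relations to the positions attached to v;
- for a variable v, $Y_v(m)=\pi_vM_v(m)\cap\operatorname{span}\{e_v\}$.

These spaces increase with m and have dimension at most h(v). We say that v *fires* at step m if $Y_v(m)\neq Y_v(m-1)$. Thus v fires at most h(v) times. We shall build a route from firing vertices, one for each step.

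**Lemma 3.** *Let $0\le s\le m$, $g\in M_v(m)$ and $\pi_vg=0$. If no variable above v fires at the steps $s+1,\dots,m$, then $g\in F_s$.*

P r o o f. We use induction on the depth of v. By (P1), g is supported on the variables above v. So g = 0 if v is a root. Otherwise let u be the parent of v, and note that $g\in M_u(m)$.

If u is a row, then $\pi_ug=0$ and the induction hypothesis applies. If u is a variable, then $\pi_ug\in Y_u(m)=Y_u(s)$. Hence $\pi_u(g-g')=0$ for some $g'\in M_u(s)\subset F_s$. The induction hypothesis applies to u and $g-g'$. □

For a given step m, put $\omega_{(a,a)}=(U_m)_{aa}$, and $\omega_{(a,b)}=2(U_m)_{ab}$ for $a\ne b$. The gradient of $U_m\bullet\mathcal A(x)$ is then $\sum_\sigma\omega_\sigma f_\sigma$.

**Lemma 4.** *Let $m\ge1$.*

*1) If no row above v fires at step m, then there is a (v, m)-relation y with $y_\sigma=\omega_\sigma$ for all $\sigma\in E_v(m)\setminus E_v(m-1)$.*

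*2) For every $a\in N_m$, some row $b\preceq a$ fires at step m.*

P r o o f. 1) The vector ω is supported on the m-active positions, and $\sum_\sigma\omega_\sigma f_\sigma\in F_{m-1}$ because $U_m\in K_m$. By changing ω only at (m − 1)-active positions, we obtain y with $\sum_\sigma y_\sigma f_\sigma=0$. If v is a root, (P2) shows that the restriction of y to $E_v(m)$ is the required relation.

Now let v have a parent u. By induction, there is a relation y with the required property for u. If u is a row, the restriction of y to the positions attached to u lies in $Y_u(m)=Y_u(m-1)$. Subtracting a (u, m − 1)-relation makes this restriction zero and changes y only at (m − 1)-active positions. If u is a variable, no positions are attached to it.

In either case, each position in the support of y is now attached to a row in $T_v$ or to a row not comparable with v. By (P2), the restriction of y to $E_v(m)$ is the required relation.

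2) Suppose that no row above a fires at step m, and apply part 1 with v = a. The position (a, a) is m-active but not (m − 1)-active, and $y_{(a,a)}=(U_m)_{aa}>0$. Hence $Y_a(m)\ne Y_a(m-1)$. □

**Lemma 5.** *If no essential vertex comparable with v fires at step $m\ge1$, then $M_v(m)\subset F_{m-1}$.*

P r o o f. Let $\sigma=(a,b)\in E_v(m)$. Every vertex $u\preceq a$ is comparable with v.

If a is essential, so are all these vertices, and none of them fires at step m. By part 2 of lemma 4, neither a nor b lies in $N_m$. So σ is (m − 1)-active and $f_\sigma\in F_{m-1}$.

If a is not essential, then $\pi_af_\sigma=0$. No variable above a fires at step m, so lemma 3 gives $f_\sigma\in F_{m-1}$. □

**Theorem 1.** *Let problem (1) be feasible. Then:*

*1) $k_*\le\ell(T)$ for every elimination forest T of the sparsity graph;*

*2) $k_*\le 2(d-1)!-1$, where d is the tree-depth of the sparsity graph;*

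*3) $k_*\le2^\delta-1$, where δ is the tree-depth of the interaction graph.*

P r o o f. We may assume that $k_*\ge1$.

1) Call a vertex *leading* at step m if it is essential, it fires at step m, and no vertex above it fires at that step. We construct $v_{k_*},\dots,v_1$ such that $v_m$ is leading at step m and consecutive vertices are comparable. Such a sequence is a route.

Since $F_{k_*}\neq F_{k_*-1}$, lemma 5 applied to the roots shows that some essential vertex fires at step $k_*$. Let $v_{k_*}$ be the highest vertex on its path to the root that fires at this step.

Suppose that $v=v_m$ has been chosen, with $m\ge2$. It suffices to find an essential vertex u that is comparable with v and fires at step m − 1. Indeed, the highest vertex $u'\preceq u$ that fires at step m − 1 is then leading and comparable with v.

Assume that there is no such u. Take the relation y from part 1 of lemma 4. No variable above v fires at step m − 1 or m, so lemma 3 gives $\sum_\sigma y_\sigma f_\sigma\in F_{m-2}$. Lemma 5 gives $M_v(m-1)\subset F_{m-2}$. Consequently,

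$$\sum_{\sigma\in E_v(m)\setminus E_v(m-1)}\omega_\sigma f_\sigma\in F_{m-2}. \tag{4}$$

If a position in this sum has $\omega_\sigma\ne0$, then both its rows lie in $N_m$. By part 2 of lemma 4, no row above v lies in $N_m$. So both rows lie in $N:=N_m\cap T_v$. Conversely, every position with both rows in N occurs in the sum.

Let $\bar U\in\mathcal S^p_+$ be obtained from $U_m$ by setting all entries outside $N\times N$ to zero. We have shown that the vector in (4) is the gradient of $\bar U\bullet\mathcal A(x)$. This function is therefore constant on $H_{m-2}$. It vanishes on the non-empty subset $H_m$, and so $\bar U\in K_{m-1}$.

The range of $\bar U$ is spanned by the vectors $e_a$, $a\in N$. By (2), $N\subset R_{m-1}$, which forces $N=\varnothing$. Thus no row comparable with v lies in $N_m$, and $E_v(m)=E_v(m-1)$. But then v does not fire at step m, a contradiction.

2) Take T of depth d, and count the occurrences of each vertex in the route just constructed.

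A vertex v of depth $i\le d-2$ occurs at most $h(v)\le i$ times.

A vertex v of depth d does not occur. If it is a row, it is not essential. If it is a variable, $E_v(m)$ is always empty.

A vertex v of depth d − 1 occurs at most once. This is clear for a variable, so let v be a row. Its children are leaves, and (P) gives $\pi_vf_\sigma=0$ for every position attached to a child. Hence $Y_v(m)$ depends only on which positions attached to v are m-active. If $v=v_m$, some row $b\preceq v$ must therefore belong to $N_m$. Since v is leading, part 2 of lemma 4 gives b = v. The inclusion $v\in N_m$ holds for at most one m.

In particular, $k_*\ge1$ implies $d\ge2$. Lemma 1 now yields

$$k_*\le 2\prod_{i=1}^{d-2}(i+1)-1=2(d-1)!-1 .$$

3) Let T′ be an elimination forest of the interaction graph. The variables of a block are pairwise comparable in T′. Hang the rows of the block, as a path, below the lowest of these variables. A block without variables forms a separate path.

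The result is an elimination forest of the sparsity graph in which no row is essential. By part 1,

$$k_*\le\ell(T'), \tag{5}$$

where a route in T′ is a sequence of distinct variables with consecutive terms comparable. If T′ has depth δ, lemma 1 gives $\ell(T')\le2^\delta-1$. □

## Strong dual formulations with a bounded number of levels

**The explicit dual problem.** For an integer $k\ge0$, consider the variant of Ramana's dual that is used in [6]:

$$\begin{aligned}
\mathrm{EDP}(k):\quad \max\ & -(U+W_k)\bullet A_0,\\
\text{s. t. }\ &(U+W_k)\bullet A_j=c_j,\quad j=1,\dots,n,\qquad U\in\mathcal S^p_+,\quad W_0=0,\\
&(U_m+W_{m-1})\bullet A_j=0,\quad j=0,\dots,n,\quad m=1,\dots,k,\\
&\begin{pmatrix}U_m&W_m\\W_m^\top&D_m\end{pmatrix}\in\mathcal S_+^{2p},\quad m=1,\dots,k.
\end{aligned}$$

We call k the number of *levels*. The linear constraints hold with objective value γ exactly when, for all $x\in\mathbb R^n$,

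$$(U_m+W_{m-1})\bullet\mathcal A(x)=0\ \ (1\le m\le k),\qquad (U+W_k)\bullet\mathcal A(x)=c^\top x-\gamma. \tag{6}$$

The problem EDP(k) is a *strong dual* of (1) if it has an optimal solution of value val.

The next lemma extends weak duality to nearly feasible points. The argument is essentially that of Sturm [7].

**Lemma 6 [weak duality].** *Let EDP(k) have a feasible solution of value γ, and let $\Omega\subset\mathbb R^n$ be bounded. Then there is a constant C such that*

$$c^\top x\ge\gamma-C\varepsilon^{2^{-k}}$$

*whenever $x\in\Omega$, $0\le\varepsilon\le1$ and $\mathcal A(x)+\varepsilon I\in\mathcal S^p_+$. In particular, $\gamma\le\mathrm{val}$.*

P r o o f. Put $B=\mathcal A(x)+\varepsilon I$. By (6), $U_m\bullet B=-W_{m-1}\bullet B+O(\varepsilon)$. The semidefinite constraint of level m and the Cauchy–Schwarz inequality give

$$(W_m\bullet B)^2\le(U_m\bullet B)(D_m\bullet B).$$

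Since $W_0=0$ and B is bounded, induction yields $W_m\bullet B=O(\varepsilon^{2^{-m}})$, uniformly in x. Finally, $c^\top x-\gamma=U\bullet B+W_k\bullet B+O(\varepsilon)$ and $U\bullet B\ge0$. The last assertion is the case ε = 0. □

**Theorem 2 [strong duality].** *Let problem (1) be feasible and have a finite optimal value. Let T be any elimination forest of its sparsity graph, and let d and δ be the tree-depths of its sparsity and interaction graphs. Then EDP(k) is a strong dual of (1) for every*

$$k\ \ge\ \min\{\,n,\ \ p,\ \ \ell(T),\ \ 2(d-1)!-1,\ \ 2^\delta-1\,\}.$$

P r o o f. Run the procedure on the original data. By theorem 1, $k\ge k_*$. Zero levels can be inserted at the beginning of a dual solution, so we may take $k=k_*$. Put $H=H_k=H_{k+1}$. We claim that there is $U\in\mathcal S^p_+$ with

$$U\bullet\mathcal A(x)=c^\top x-\mathrm{val}\qquad\forall x\in H. \tag{7}$$

If $S_{k+1}=\mathbb R^p$, then X = H. The objective is constant on this affine set, and U = 0 works.

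Otherwise, let the columns of Q be an orthonormal basis of $S_{k+1}^\perp$. Problem (1) is equivalent to minimising $c^\top x$ over $x\in H$ subject to positive semidefiniteness of $Q^\top\mathcal A(x)Q$.

This problem satisfies the Slater condition. If it did not, separation would give a non-zero positive semidefinite B with $B\bullet Q^\top\mathcal A(x)Q\le0$ on H. This affine function would be constant on H, and zero because $X\ne\varnothing$. Then $QBQ^\top\in K_{k+1}$, contrary to (2). Lagrangian duality under the Slater condition now gives (7).

An affine function that vanishes on $H_m$ is a linear combination of the functions $\lambda^\top\mathcal A(x)t$ with $t\in S_m$, $\lambda\in\mathbb R^p$. It therefore equals $W\bullet\mathcal A(x)$ for some W whose columns lie in $S_m$.

Apply this to $-U_{m+1}\bullet\mathcal A(x)$ for $m<k$, and to $c^\top x-\mathrm{val}-U\bullet\mathcal A(x)$ for $m=k$. We obtain $W_0=0,W_1,\dots,W_k$ satisfying (6) with γ = val. Since $\operatorname{range}W_m\subset\operatorname{range}U_m$, the semidefinite constraints hold with $D_m=W_m^\top U_m^{+}W_m$, where $U_m^+$ is the pseudoinverse. By lemma 6, this solution is optimal. □

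**Remark 1.** The proof shows that facial reduction is complete after $k_*+1$ steps. Hence the singularity degree of a feasible problem is at most $\min\{2(d-1)!,\,2^\delta\}$.

**Remark 2.** Problem (1) is infeasible exactly when the minimum of $-x_0$ subject to $\sum_{j=0}^nx_jA_j\in\mathcal S^p_+$ is zero. Add $x_0$ to T as a common root. Theorem 2 then gives an exact certificate of infeasibility with $2\ell(T)+1$ levels.

**Multistage problems.** Suppose that the variables are divided among the nodes of a scenario tree with q stages, with at most $n_i$ variables in each node of stage i. Suppose also that each block involves only variables from one path starting at the root.

**Corollary 1.** *If such a problem is feasible and has a finite value, then EDP(k) is its strong dual for*

$$k\ge(n_1+1)(n_2+1)\cdots(n_q+1)-1,$$

*regardless of the number of scenarios and of the number and orders of the blocks.*

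P r o o f. Arrange the variables of each node in a path. This gives an elimination forest of the interaction graph. Hang the rows below it as in part 3 of theorem 1. Merge the variables of each node and apply lemma 1, with weight zero on the rows. Theorem 2 completes the proof. □

Constraints that link all scenarios are also covered. For instance, add to a two-stage problem a matrix inequality of order r that involves all variables. Placing its rows above the first stage shows that $\bigl(n_1+r(r+1)/2+1\bigr)(n_2+1)-1$ levels suffice.

**Problems in equality form.** The same data define the problem

$$\min_Y\ A_0\bullet Y,\quad\text{s. t. } A_j\bullet Y=c_j,\ j=1,\dots,n,\quad Y\in\mathcal S^p_+ . \tag{8}$$

It takes the form (1) after an affine parametrisation of the solutions of its equations, although this usually destroys sparsity.

**Corollary 2.** *Let (8) be feasible and have a finite value, and let the sparsity graph of $A_0,\dots,A_n$ have tree-depth d. For any such parametrisation, the corresponding problem EDP(k) is a strong dual of (8) for $k\ge\frac32(d+1)!-1$.*

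P r o o f. Take T of depth d. Consider an auxiliary problem with the same objective, whose variables are the entries of Y at the positions. Its constraints are $\pm(A_j\bullet Y-c_j)\ge0$ and, for every row a, positive semidefiniteness of the principal submatrix of Y on $\mathrm{up}(a)\cup\{a\}$.

The positions form a chordal graph, and each of its cliques lies in one of these sets. A matrix specified on the diagonal and on the edges of a chordal graph has a positive semidefinite completion if all its fully specified principal submatrices are positive semidefinite [13]. Hence the auxiliary problem has the same value as (8).

In T, replace each row a by a path of the h(a) new variables attached to it. Replace each variable j by a path of its two scalar inequalities. Hang the rows of the submatrix for a, as a path, below the path that replaced a. This is an elimination forest for the auxiliary problem, and the hanging rows are not essential.

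After merging the paths, a vertex of depth i in T contributes a factor of at most $\max\{3,i+1\}$ in lemma 1. The product is at most $\frac32(d+1)!$. Theorem 2 therefore gives an optimal dual solution of the auxiliary problem with k levels.

When Y satisfies the equations in (8), the constraint matrix of the auxiliary problem equals $\sum_aQ_a^\top YQ_a$ for fixed zero-one matrices $Q_a$. Apply the map $M\mapsto\sum_aQ_aMQ_a^\top$ to all matrices of the dual solution. It preserves the semidefinite constraints and yields the identities (6) for (8), with the same value. □

**Sharpness of the bounds.** We say that a problem *needs L levels* if it is feasible, its value is finite, and EDP(k) is not its strong dual for any k < L.

**Theorem 3.**

*1) Every rooted forest T′ on the variables is an elimination forest of the interaction graph of a problem that needs $\ell(T')$ levels. Thus (5) is exact for every forest, and the bounds $2^\delta-1$ and $\prod_i(n_i+1)-1$ are attained.*

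*2) For every $d\ge3$, some problem whose sparsity graph has tree-depth at most d needs $(d-1)!/2$ levels.*

P r o o f. By lemma 6, a problem with val = 0 needs L levels if there is a bounded family $x(\varepsilon)$, $0<\varepsilon\le1$, such that

$$\mathcal A(x(\varepsilon))+\varepsilon I\in\mathcal S^p_+,\qquad c^\top x(\varepsilon)=-\varepsilon^{2^{-L}}. \tag{9}$$

Both constructions embed the chain of squares from [7].

1) Let $z_1,\dots,z_L$ be the variables of a longest route, and put $z_0=0$. Minimise $-z_L$ subject to

$$\begin{pmatrix}z_{s-1}&z_s\\z_s&1\end{pmatrix}\in\mathcal S^2_+,\qquad s=1,\dots,L.$$

Only comparable variables share a block. The constraints force all $z_s=0$, so val = 0. The points with $z_s=\varepsilon^{2^{-s}}$, $s\ge1$, and all other variables zero satisfy (9).

Now take a scenario tree in which each node of stage i has $n_i$ variables and, for i < q, has $n_i+1$ children. Join longest routes of the child subtrees, using the variables of the parent node as separators. By induction this gives a route with $\prod_i(n_i+1)-1$ terms. The choice $q=\delta$, $n_i=1$ gives $2^\delta-1$.

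2) Build an ordered tree of rows. Its root o has one child. Each row of depth i, where $2\le i\le d-2$, has i + 1 children. There are $L=(d-1)!/2$ rows of depth d − 1; call them $a_1,\dots,a_L$ from left to right. Give $a_s$ two children, the variables $y_s$ and $z_s$, except that $y_1$ is the constant 0.

Define the symmetric matrix $\mathcal A(x)$ as follows. First set

$$\mathcal A(x)_{oo}=L,\qquad \mathcal A(x)_{a_sa_s}=y_s,\qquad \mathcal A(x)_{a_so}=z_s .$$

A row a of depth i, $2\le i\le d-2$, has i gaps between consecutive child subtrees. Each gap separates some $a_s$ from $a_{s+1}$, and we assign to it the form $z_s-y_{s+1}$. Put the form of the first gap at (a, a). Put the other i − 1 forms at the i − 1 entries (a, b) with b above a. All remaining entries are zero.

The tree is an elimination forest of the sparsity graph and has depth d. The objective is $-z_L$.

The point x = 0 is feasible. We show by induction on s that it is the only feasible point. Suppose that $y_1,\dots,y_s$ and $z_1,\dots,z_{s-1}$ vanish. The diagonal entry of row $a_s$ is zero, so $z_s=0$. If s < L, let a be the row that owns the gap after $a_s$.

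- If this is the first gap of a, then $\mathcal A(x)_{aa}=-y_{s+1}\ge0$. Since $y_{s+1}$ is also a diagonal entry, $y_{s+1}=0$.
- Otherwise $\mathcal A(x)_{aa}=z_{s'}-y_{s'+1}=0$ for some $s'<s$. So the whole row a vanishes, and $y_{s+1}=z_s=0$.

Thus val = 0.

Finally, put $z_s=\varepsilon^{2^{-s}}$ and $y_{s+1}=z_s$. The forms of all gaps vanish, and

$$\mathcal A(x)+\varepsilon e_{a_1}e_{a_1}^\top=\sum_{s=1}^L(z_se_{a_s}+e_o)(z_se_{a_s}+e_o)^\top .$$

Hence (9) holds. □

**Corollary 3.** *Let $\mathcal G$ be a class of graphs closed under taking subgraphs. A single k makes EDP(k) a strong dual for all feasible problems with a finite value and with interaction graph in $\mathcal G$ if and only if $\mathcal G$ has bounded tree-depth.*

P r o o f. Sufficiency follows from theorem 2. For necessity, a depth-first search forest is an elimination forest whose edges belong to the graph. So a graph of tree-depth δ contains a path with δ vertices. The first problem of theorem 3, built on this path, needs δ levels. □

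The dual problem in theorem 2 is the same as in [6]. Its bound on the number of levels is never larger than min{n, p}, and it stays constant on every class of bounded tree-depth. For example, consider a two-stage problem with one first-stage variable and N scenarios, each with one variable and one block of order two. The bounds of [6] and [8] both equal N + 1, whereas three levels suffice by corollary 1. Tree-depth cannot be replaced by tree-width here, since the chains in theorem 3 have paths as interaction graphs.

## Conclusion

We have bounded the number of regularisation steps of a feasible linear SDP problem by the tree-depth of its data. When the optimal value is finite, the same bounds apply to the number of levels in the explicit strong dual.

For sparsity graphs of tree-depth at most d, where $d\ge3$, the worst-case number of levels lies between $(d-1)!/2$ and $2(d-1)!-1$. For interaction graphs of tree-depth at most δ it is exactly $2^\delta-1$. The exact worst-case value in the first setting remains to be determined.
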